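# A SHORT PROOF OF THE OPTIMALITY CONDITIONS OF COLADAS, LI AND WANG

Claude

*Autonomous unpublished manuscript*

We give a short proof of the optimality conditions of Coladas, Li and Wang for weak minima, minima, strong minima and proper minima of a nonsmooth vector problem. The ordering cone is closed and convex, has interior points and is not the whole space, and the nonnegative scalarisations of the objective are locally Lipschitz. The sufficient conditions assume cone-pre-invexity and regularity, together with a pointed cone in the case of minima. The necessary conditions assume a convex feasible set and, except for strong minima, cone-subconvexlikeness. For proper minima they also assume a separable image space. The only tool is the separation of an open convex set from a convex cone. The proof fills a gap in the original treatment of proper minima, and an example shows that separability cannot be omitted there.

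### 1. INTRODUCTION

Pshenichnyi's condition [10] characterises the minimisers of a continuous convex function on a convex set by the existence of a subgradient which is nonnegative on the feasible directions. Swartz [12] carried it over to vector problems. Coladas, Li and Wang [3] extended it to generalised convex, nonsmooth maps $f$, in the form

$$(1.1)\qquad \partial^\circ(k^*f)(x)\cap F(\Omega,x)^+\neq\emptyset .$$

Their main result consists of a sufficient and a necessary condition for each of four kinds of solution. Under the hypotheses summarised above, weak, strong and proper minima correspond to (1.1) holding for some nonzero, for every, and for some strictly positive multiplier $k^*\in K^+$, respectively. For minima, the sufficient condition is a strict version of (1.1). We prove all eight theorems and keep their original numbers.

The proof in [3] quotes a theorem of the alternative and a convexity lemma from [9]. It also uses weak\* compactness of the Clarke subdifferential, the max formula, separation in the dual space, and the bipolar theorem in two spaces. The shortest other route known to us combines a theorem of the alternative [6], Clarke's constrained Fermat rule [2, Section 2.4] and a strict separation theorem for cones. The Fermat rule rests on exact penalisation and the sum rule. The usual cone separation theorem asks for a weakly compact base (see [4, Proposition 2.2]), so it does not even cover the positive cone of $C[0,1]$.

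None of these results is used here. One separation in $X\times\mathbb R$ produces the subgradient. One inclusion, (2.6) below, supplies all that is needed about subconvexlike maps and tangent cones. The multiplier then comes from separating a single open convex set from the origin or, for proper minima, from countably many rays. In particular, we need not first prove that the tangent cone is convex or that the two notions of properness agree.

The individual devices are classical. Separating an epigraph from a cone is a standard way to obtain Pshenichnyi's condition, and the convexity assertion of Lemma 2.4 is known [9]. Summing countably many positive functionals is the idea behind the Krein–Rutman theorem on strictly positive functionals in separable normed spaces [8], [5, Theorem 3.38]; see also Klee [7]. Our sufficiency arguments are condensed versions of those in [3]. What we contribute is the shorter route through the necessary conditions, and a repair. The proof of [3, Proposition 6.2] takes a separating functional to be strictly positive without justification and never uses separability. Example 6.1 shows that the proposition is false without that hypothesis.

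Section 2 contains the definitions and four lemmas. Sections 3 to 6 treat weak minima, minima, strong minima and proper minima in turn.

### 2. PRELIMINARIES

Let $X$ be a real Banach space and $Y$ a real topological vector space, with continuous duals $X^*$ and $Y^*$. In [3], $Y$ is locally convex and separable. We never need local convexity, and we assume separability (the existence of a countable dense subset) only where stated.

Let $K\ne Y$ be a closed convex cone in $Y$, and fix $e\in\operatorname{int}K$. Then $0\notin \operatorname{int}K$ and $K+\operatorname{int}K=\operatorname{int}K$. The assumption $K\neq Y$ is tacit in [3]: for $K=Y$, Theorem 4.2 fails for constant maps, and the other seven theorems are trivial or vacuous.

For a subset $B$ of $X$ or $Y$, let $B^+$ be the set of continuous linear functionals which are nonnegative on $B$, and $B^{s+}$ the set of those which are positive on $B\setminus\{0\}$. Put $P(B)=\{tb:t\ge0,\ b\in B\}$. The tangent cone $T(B,b)$ consists of the limits of sequences $t_n(b_n-b)$ with $t_n>0$, $b_n\in B$ and $b_n\to b$.

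If $h:X\to\mathbb R$ is Lipschitz near $x$, put

$$h^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+tv)-h(y)}{t},\qquad \partial^\circ h(x)=\{x^*\in X^*:x^*\le h^\circ(x;\cdot)\}.$$

The function $h^\circ(x;\cdot)$ is finite, sublinear and continuous [2, Proposition 2.1.1]. We call $h$ *regular* at $x$ if the one-sided derivative $h'(x;v)$ exists and equals $h^\circ(x;v)$ for every $v$.

We consider the problem

$$(VP)\qquad \text{minimise } f(y)\ \text{ subject to } y\in\Omega,$$

where $\Omega\subset X$ and $f:X\to Y$. Throughout, $x\in\Omega$ is fixed, and $k^*f=k^*\circ f$ is assumed Lipschitz near $x$ for every $k^*\in K^+$. We say that $f$ is *regular* at $x$ if all these functions are. The cone of feasible directions is

$$F=F(\Omega,x)=\{v\in X: x+tv\in\Omega\text{ for all small }t\ge0\}.$$

If $\Omega$ is convex, then $F=P(\Omega-x)$ is convex. We write

$$(2.1)\qquad A=f(\Omega)+K-f(x),\qquad C=f(\Omega)+\operatorname{int}K-f(x),\qquad T=T(f(\Omega)+K,f(x)),$$

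$$(2.2)\qquad M=\{k^*\in K^+:\partial^\circ(k^*f)(x)\cap F^+\ne\emptyset\}.$$

Thus $M$ is the set of multipliers satisfying (1.1), while $A^+$ is the set of $k^*\in K^+$ for which $x$ minimises $k^*f$ on $\Omega$. Note that $\operatorname{int}K\subset C\subset A$, $0\in A$ and $T\subset\operatorname{cl}P(A)$.

**DEFINITION 2.1:** The point $x$ is

1. a *weak minimum* of (VP) if $f(x)-f(y)\notin\operatorname{int}K$ for all $y\in\Omega$, that is, if $0\notin C$;
2. a *minimum* if $f(x)-f(y)\notin K\setminus\{0\}$ for all $y\in\Omega$;
3. a *strong minimum* if $f(y)-f(x)\in K$ for all $y\in\Omega$;
4. a *Borwein proper minimum* [1] if $(-K)\cap\operatorname{cl}T=\{0\}$;
5. a *Benson proper minimum* if $(-K)\cap\operatorname{cl}P(A)=\{0\}$.

Since $T\subset\operatorname{cl}P(A)$, (5) implies (4).

**DEFINITION 2.2:** [13] The map $f$ is *$K$-pre-invex* on $\Omega$ if there is $\eta:\Omega\times\Omega\to X$ such that, for $y,y'\in\Omega$ and $\lambda\in[0,1]$, we have $y'+\lambda\eta(y,y')\in\Omega$ and

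$$(2.3)\qquad \lambda f(y)+(1-\lambda)f(y')-f(y'+\lambda\eta(y,y'))\in K.$$

**DEFINITION 2.3:** [6] The map $f$ is *$K$-subconvexlike* on $\Omega$ if there is $\theta\in\operatorname{int}K$ such that, for $y,y'\in\Omega$, $\lambda\in[0,1]$ and $\varepsilon>0$, some $z\in\Omega$ satisfies

$$(2.4)\qquad \varepsilon\theta+\lambda f(y)+(1-\lambda)f(y')-f(z)\in K.$$

A $K$-pre-invex map is $K$-subconvexlike: take $z=y'+\lambda\eta(y,y')$.

**LEMMA 2.1.** *Let $G$ be a nonempty open convex set in a real topological vector space, and let $R\ni0$ be a convex cone disjoint from $G$. Then some continuous linear functional $\ell$ satisfies $\ell>0$ on $G$ and $\ell\le0$ on $R$.*

**PROOF:** The Hahn–Banach separation theorem [11, Theorem 3.4(a)] gives $\ell$ and $\gamma\in\mathbb R$ with $\ell\le\gamma$ on $R$ and $\ell>\gamma$ on $G$. Since $R$ is a cone containing $0$, we have $\gamma\ge0$ and $\ell\le0$ on $R$. □

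**LEMMA 2.2.** *If $f$ is $K$-pre-invex on $\Omega$ and regular at $x$, then $\eta(y,x)\in F$ and*

$$(2.5)\qquad k^*f(y)-k^*f(x)\ge x^*(\eta(y,x))$$

*for all $y\in\Omega$, $k^*\in K^+$ and $x^*\in\partial^\circ(k^*f)(x)$. In particular, $M\subset A^+$.*

**PROOF:** Definition 2.2 gives $v=\eta(y,x)\in F$. Put $h=k^*f$. Apply $k^*$ to (2.3) with $y'=x$, divide by $\lambda$ and let $\lambda\downarrow0$ to get $h(y)-h(x)\ge h'(x;v)=h^\circ(x;v)\ge x^*(v)$. The last term is nonnegative when $x^*\in F^+$. □

**LEMMA 2.3.** *If $\Omega$ is convex, then $A^+\subset M$.*

**PROOF:** Let $k^*\in A^+$ and $h=k^*f$. As $x$ minimises $h$ on $\Omega$, we have $h^\circ(x;v)\ge0$ for $v\in F$. So the open convex set $G=\{(v,r)\in X\times\mathbb R:r>h^\circ(x;v)\}$ misses the convex cone $F\times\{0\}$. Take $\ell$ from Lemma 2.1. Since $(0,1)\in G$, we may scale it so that $\ell(v,r)=r-x^*(v)$ with $x^*\in X^*$. Now $\ell>0$ on $G$ gives $x^*\in\partial^\circ h(x)$, and $\ell\le0$ on $F\times\{0\}$ gives $x^*\in F^+$. □

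**LEMMA 2.4.** *If $f$ is $K$-subconvexlike on $\Omega$, then $C$ is an open convex subset of $T$, and every $\ell\in Y^*$ which is positive on $C$ lies in $A^+\setminus\{0\}$.*

**PROOF:** The set $C$ is a union of translates of $\operatorname{int}K$, so it is open. We claim that

$$(2.6)\qquad \lambda C+(1-\lambda)A\subset C\qquad(0<\lambda\le1).$$

A point on the left has the form $\lambda f(y)+(1-\lambda)f(y')+k-f(x)$ with $y,y'\in\Omega$ and $k\in\operatorname{int}K$. Choose $\varepsilon>0$ with $k-\varepsilon\theta\in\operatorname{int}K$. By (2.4), the point lies in $f(z)+K+(k-\varepsilon\theta)-f(x)\subset C$ for some $z\in\Omega$.

As $C\subset A$, (2.6) shows that $C$ is convex. As $0\in A$, it also gives $c/n\in A$ for $c\in C$ and $n\ge1$. The sequence $b_n=f(x)+c/n$, with $t_n=n$, then shows that $c\in T$. The last assertion holds because $A+\varepsilon e\subset C$ for every $\varepsilon>0$. □

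### 3. WEAK MINIMA

**THEOREM 3.1.** *Let $f$ be $K$-pre-invex on $\Omega$ and regular at $x$. If (1.1) holds for some $k^*\in K^+\setminus\{0\}$, then $x$ is a weak minimum of (VP).*

**PROOF:** By Lemma 2.2, $k^*\ge0$ on the open set $C\subset A$. A nonzero linear functional takes negative values in every neighbourhood of $0$, so $0\notin C$. □

**THEOREM 3.2.** *Let $\Omega$ be convex and $f$ be $K$-subconvexlike on $\Omega$. If $x$ is a weak minimum of (VP), then (1.1) holds for some $k^*\in K^+\setminus\{0\}$.*

**PROOF:** Since $0\notin C$, Lemmas 2.4 and 2.1, with $G=C$ and $R=\{0\}$, give $k^*\in A^+\setminus\{0\}$. By Lemma 2.3, $k^*\in M$. □

**COROLLARY 3.1.** *If $\Omega$ is convex and $f$ is $K$-pre-invex on $\Omega$ and regular at $x$, then $x$ is a weak minimum if and only if (1.1) holds for some $k^*\in K^+\setminus\{0\}$.*

### 4. MINIMA

**THEOREM 4.1.** *Let $K$ be pointed, that is, $K\cap(-K)=\{0\}$, and let $f$ be $K$-pre-invex on $\Omega$ and regular at $x$. If $\partial^\circ(k^*f)(x)\cap F^{s+}\neq\emptyset$ for some $k^*\in K^+$, then $x$ is a minimum of (VP).*

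**PROOF:** Take $x^*$ in this intersection, and let $y\in\Omega$ satisfy $f(x)-f(y)\in K$. By (2.5), $x^*(\eta(y,x))\le0$, so $\eta(y,x)=0$. Then (2.3), with $y'=x$ and $\lambda=1$, gives $f(y)-f(x)\in K$. Hence $f(y)=f(x)$. □

Taking $K=\mathbb R^n_+$ and a coordinate functional for $k^*$ gives [3, Corollary 4.1].

**THEOREM 4.2.** *Let $\Omega$ be convex and $f$ be $K$-subconvexlike on $\Omega$. If $x$ is a minimum of (VP), then (1.1) holds for some $k^*\in K^+\setminus\{0\}$.*

**PROOF:** Since $\operatorname{int}K\subset K\setminus\{0\}$, Theorem 3.2 applies. □

### 5. STRONG MINIMA

**THEOREM 5.1.** *Let $f$ be $K$-pre-invex on $\Omega$ and regular at $x$. If (1.1) holds for every $k^*\in K^+$, then $x$ is a strong minimum of (VP).*

**PROOF:** By Lemma 2.2, $K^+\subset A^+$. Suppose that $a\in A\setminus K$. As $K$ is closed, $w=a+\varepsilon e\notin K$ for some $\varepsilon>0$. Lemma 2.1, with $G=\operatorname{int}K$ and $R=\mathbb R_+w$, gives $\ell\in K^+$ with $\ell(a)\le-\varepsilon\ell(e)<0$, a contradiction. So $A\subset K$. □

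**THEOREM 5.2.** *Let $\Omega$ be convex. If $x$ is a strong minimum of (VP), then (1.1) holds for every $k^*\in K^+$.*

**PROOF:** Here $A=K$, so $K^+\subset M$ by Lemma 2.3. □

**COROLLARY 5.1.** *If $\Omega$ is convex and $f$ is $K$-pre-invex on $\Omega$ and regular at $x$, then $x$ is a strong minimum if and only if (1.1) holds for every $k^*\in K^+$.*

### 6. PROPER MINIMA

**PROPOSITION 6.1.** *If $A^+\cap K^{s+}\ne\emptyset$, then $x$ is a proper minimum in both senses.*

**PROOF:** A functional in this set is nonnegative on $\operatorname{cl}P(A)$ and negative on $(-K)\setminus\{0\}$. □

**PROPOSITION 6.2.** *Let $Y$ be separable and $f$ be $K$-subconvexlike on $\Omega$. If $x$ is a proper minimum in either sense, then $A^+\cap K^{s+}\neq\emptyset$.*

**PROOF:** In either case, the open set $W=Y\setminus\operatorname{cl}T$ contains $(-K)\setminus\{0\}$. Let $(w_n)_{n\ge1}$ be a dense sequence in $W$. Since $T$ is a cone containing $C$, no $tw_n$ with $t>0$ lies in $C$. Since $C$ is open, neither does $0$. Lemmas 2.4 and 2.1, with $G=C$ and $R=\mathbb R_+w_n$, therefore give $\ell_n\in A^+$ which, after scaling, satisfy

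$$(6.1)\qquad \ell_n>0\text{ on }C,\qquad \ell_n(w_n)\le0,\qquad \ell_n(e)=2^{-n}.$$

On the neighbourhood $\{u\in Y:e\pm u\in K\}$ of $0$ we have $|\ell_n|\le2^{-n}$. So $k^*=\sum_n\ell_n$ converges pointwise on $Y$ to a continuous linear functional, and $k^*\in A^+$.

Let $k\in K\setminus\{0\}$. The open set $W\cap(\operatorname{int}K-k)$ contains $\varepsilon e-k$ for small $\varepsilon>0$, so it contains some $w_n$. Then $k+w_n\in\operatorname{int}K\subset C$, and

$$k^*(k)\ge\ell_n(k)\ge\ell_n(k+w_n)>0 .$$

Thus $k^*\in K^{s+}$. □

Together, the two propositions show that Borwein's and Benson's notions coincide when $Y$ is separable and $f$ is $K$-subconvexlike. This recovers [3, Proposition 6.3].

**THEOREM 6.1.** *Let $f$ be $K$-pre-invex on $\Omega$ and regular at $x$. If (1.1) holds for some $k^*\in K^{s+}$, then $x$ is a proper minimum of (VP) in both senses.*

**PROOF:** Apply Lemma 2.2 and Proposition 6.1. □

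**THEOREM 6.2.** *Let $Y$ be separable, $\Omega$ be convex and $f$ be $K$-subconvexlike on $\Omega$. If $x$ is a proper minimum of (VP) in either sense, then (1.1) holds for some $k^*\in K^{s+}$.*

**PROOF:** Apply Proposition 6.2 and Lemma 2.3. □

**COROLLARY 6.1.** *If $Y$ is separable, $\Omega$ is convex, and $f$ is $K$-pre-invex on $\Omega$ and regular at $x$, then $x$ is a proper minimum if and only if (1.1) holds for some $k^*\in K^{s+}$.*

The following example, which is not needed for the proofs above, shows that Proposition 6.2 and Theorem 6.2 fail without separability, even when $Y$ is a Banach space and $K^{s+}\ne\emptyset$. In particular, "separable" in [3] cannot be read as "Hausdorff".

**EXAMPLE 6.1:** Let $\Gamma$ be uncountable, and put

$$X=\Omega=\ell^1(\Gamma),\qquad Y=\mathbb R\times\ell^1(\Gamma),\qquad K=\{(t,u):t\ge\|u\|_1\},\qquad x=0,$$

$$f(u)=(\sigma(u)+\|u\|_\infty,\ u),\qquad\text{where }\ \sigma(u)=\sum_{\gamma\in\Gamma}u_\gamma .$$

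Then $e=(1,0)\in\operatorname{int}K$, and $(t,u)\mapsto t$ lies in $K^{s+}$. The map $f$ is the sum of a continuous linear map and $\|u\|_\infty e$, so it is $K$-pre-invex with $\eta(y,y')=y-y'$. For $k^*\in K^+$, the function $k^*f$ is convex and Lipschitz, hence regular [2, Proposition 2.3.6].

The functionals $t-\sigma(u)$ and $t-\sigma(u)+u_\gamma$ $(\gamma\in\Gamma)$ are nonnegative on $K$ and on $f(X)$. They therefore all vanish on $(-K)\cap\operatorname{cl}P(A)$. Their only common zero is $0$, so $x$ is a Benson proper minimum.

Suppose that $k^*\in A^+\cap K^{s+}$, and let $\delta_\gamma$ denote the unit vectors. For every nonempty finite $J\subset\Gamma$,

$$0\le k^*f\Big(-\sum_{\gamma\in J}\delta_\gamma\Big)=k^*(e)-\sum_{\gamma\in J}k^*(1,\delta_\gamma).$$

The uncountably many positive numbers $k^*(1,\delta_\gamma)$ then have bounded finite sums, which is impossible. So $A^+\cap K^{s+}=\emptyset$, and $M\cap K^{s+}=\emptyset$ by Lemma 2.2.

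#### REFERENCES

[1] J.M. Borwein, 'Proper efficient points for maximizations with respect to cones', *SIAM J. Control Optim.* **15** (1977), 57–63.

[2] F.H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).

[3] L. Coladas, Z. Li and S. Wang, 'Optimality conditions for multiobjective and nonsmooth minimisation in abstract spaces', *Bull. Austral. Math. Soc.* **50** (1994), 205–218.

[4] C. Günther, B. Khazayel and C. Tammer, 'Nonlinear strict cone separation theorems in real normed spaces', arXiv:2303.06392.

[5] J. Jahn, *Vector optimization: theory, applications, and extensions*, 2nd edn (Springer, Berlin, 2011).

[6] V. Jeyakumar, 'A generalization of a minimax theorem of Fan via a theorem of the alternative', *J. Optim. Theory Appl.* **48** (1986), 525–533.

[7] V.L. Klee, 'Separation properties of convex cones', *Proc. Amer. Math. Soc.* **6** (1955), 313–318.

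[8] M.G. Krein and M.A. Rutman, 'Linear operators leaving invariant a cone in a Banach space', *Uspekhi Mat. Nauk* **3** (1948), no. 1, 3–95.

[9] Z.M. Li, 'Generalized Kuhn-Tucker conditions of the vector extremum problem in the linear topological spaces', *J. Systems Sci. Math. Sci.* **10** (1990), 78–83.

[10] B.N. Pshenichnyi, *Necessary conditions for an extremum* (Marcel Dekker, New York, 1971).

[11] W. Rudin, *Functional analysis*, 2nd edn (McGraw-Hill, New York, 1991).

[12] C. Swartz, 'Pshenichnyi's theorem for vector minimization', *J. Optim. Theory Appl.* **53** (1987), 309–317.

[13] T. Weir and V. Jeyakumar, 'A class of nonconvex functions and mathematical programming', *Bull. Austral. Math. Soc.* **38** (1988), 177–189.
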